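\documentclass[12pt]{amsart}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ind}[1]{[\![#1]\!]}
\DeclareMathOperator{\rc}{rc}
\DeclareMathOperator{\COR}{COR}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The Lasserre--Zeron hierarchy under reformulation]
{Sharp bounds for the Lasserre--Zeron hierarchy under reformulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the hierarchy of linear relaxations that Lasserre and Zeron
associate with a system $Ax=b$, $x\in\nn^n$, with nonnegative integer
data. Among all systems with at most $n$ columns whose integer hull
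projects onto the correlation polytope of order $d$, the least level
whose projection is exact is $\Theta(d/\log n)$, for $d^3\leq n\leq2^d$.
The lower bound is unconditional, although each level may have
exponentially many variables. Infeasibility behaves differently. After a
polynomial-time transformation that preserves solvability, certificates
of degree three suffice, and degree two does not unless
$\mathrm{P}=\mathrm{NP}$. We also classify the complexity of every fixed
level on the box $[0,b]$. In particular, level five is NP-hard for
$2\times111$ matrices, for which the integer program itself is solvable
in polynomial time.
\end{abstract}
\maketitle

\section{Introduction}
Our subject is the number of levels needed by the hierarchy of linear
programming (LP) relaxations of Lasserre and Zeron \cite{LZ}, which grew
out of the discrete Farkas lemma of \cite{farkas}. Let
$A\in\nn^{m\times n}$ and $b\in\nn^m$. The solutions $x\in\nn^n$ of
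$Ax=b$ correspond to paths from $0$ to $b$ in a box $0\leq u\leq\beta$,
whose steps are columns of $A$. Level $\ell$ of the hierarchy imposes
flow conservation on this network only against polynomials of degree at
most $\ell$. Unless stated otherwise we take $\beta=b$, the choice
favored in \cite{LZ}; a larger box only weakens the relaxations.

It is shown in \cite{LZ} that level $1$ is the usual LP relaxation and
that level $|b|=b_1+\cdots+b_m$ gives the integer hull. Dually, every
unsolvable system has a polynomial certificate of degree at most $|b|$.
The authors propose to solve the low levels by column generation, and
they leave open whether the hierarchy is of computational use.

Some systems do need degree $|b|$ (Example~\ref{parity}), but this might
only mean that they are badly formulated. In integer programming one is
free to add variables and equations. So we ask how far the level and the
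degree can be lowered by the \emph{best} reformulation of a given size.

For the lift-and-project hierarchies of 0/1 programming (see e.g.
\cite{laurent}), lower bounds of this kind come from extension
complexity. A low level is a small linear or semidefinite program, and so
the size bounds of Fiorini et al. \cite{fiorini}, of Lee, Raghavendra and
Steurer \cite{LRS}, and most recently of Pelleriti and Pokutta \cite{PP}
apply. This argument is not available here, because each level has up to
$n\prod_j(1+b_j)$ variables. Indeed we will see that level three already
decides NP-complete problems. We are not aware of any earlier bound for
this hierarchy under reformulation, or of any earlier hardness result for
its fixed levels.

\vspace{1em}\subsection*{Contribution}
The two conclusions of \cite{LZ} respond to reformulation in opposite ways.

\vspace{1em}$\bullet$
If level $\ell$ of a system with $n$ columns has the same projection $P$
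as its integer hull, then the rectangle covering number of $P$ is at most
$(n+1)^{\lceil\ell/2\rceil}$ (Theorem~\ref{lower}). The number of rows
and the size of the entries are unrestricted. For the correlation
polytope $\COR(d)$ this forces $\ell=\Omega(d/\log n)$, and we construct
formulations that attain this order for all $d^3\leq n\leq2^d$
(Theorem~\ref{main}).

\vspace{1em}$\bullet$
Every system can be transformed in polynomial time into a set
partitioning system which is solvable if the first one is, and which
otherwise has a \emph{cubic} certificate. Degree three is optimal unless
$\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{cubic}).

\vspace{1em}$\bullet$
For data written in binary, computing the optimal value of a fixed level
$\ell$ has the following complexity (Theorem~\ref{dichotomy}).
\begin{center}
\begin{tabular}{l|ccc}
&$\ell=1,2$&$\ell=3,4$&$\ell\geq5$\\ \hline
$m=1$&polynomial&polynomial&polynomial\\
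$m\geq2$ fixed&polynomial&polynomial&NP-hard\\
$m$ in the input&polynomial&NP-hard&NP-hard
\end{tabular}
\end{center}
The hardness for $m=2$ holds with a fixed number of columns, where the
integer program is polynomial by Lenstra's theorem \cite{lenstra}. The
central entry rests on a recent algorithm of Ari and Hildebrand \cite{AH}.

\vspace{1em}$\bullet$
If the box is allowed to grow, it is undecidable whether level five gives
the integer optimum for every $\beta\geq b$ (Theorem~\ref{undecidable}).

\vspace{1em}\subsection*{The method}
There are three ingredients.

\textbf{\{1\}} A dual polynomial must be feasible for every ordering of
the columns of a solution. We average over the orderings, using the
symmetrization of Minsky and Papert \cite{MP}. It follows that a solution
lies outside a face exactly when at most $\lceil\ell/2\rceil$ of its
columns already show this. The covering bound of Kaibel and Weltge
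\cite{KW} then applies.

\textbf{\{2\}} We encode the cliques of a $q$-partite graph on a
$q\times q$ grid, so that the equations of degree three attach a clique
to every arc that carries flow. A staircase walk in the grid gives
exactness at level $2q+1$, and the PCP theorem gives the cubic
certificate. Walks of this kind are folklore in matrix searching; compare
also the probing of quorum systems in \cite{PW}.

\textbf{\{3\}} By interpolation, a few columns allow a small amount of
flow to use arcs that need not lie on any path from $0$ to $b$. This
embeds polynomial optimization in a problem with linear data. Hardness
and undecidability are well known for nonlinear integer programs
\cite{deloera,jeroslow}; see also \cite{moment} for moment problems on
$\zz^d$.

\section{Notation and definitions}

We write $\nn=\{0,1,\ldots\}$, $[q]=\{1,\ldots,q\}$ and $|z|=\sum_jz_j$.
The vector of ones is $\one$, the unit vectors are $\varepsilon_j$, and a
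prime denotes transposition. The symbol $\ind{\cdot}$ is $1$ or $0$
according as its argument is true or false.

Throughout, $A\in\nn^{m\times n}$ and $b,\beta\in\nn^m$, and the columns
of $A$ satisfy $0\neq A_k\leq b\leq\beta$. We have $\beta=b$ except in
Lemma~\ref{test} and Theorem~\ref{undecidable}. The integer hull is
$H:=\mathrm{conv}\{x\in\nn^n:Ax=b\}$.

An \emph{arc} is a pair $(k,u)\in[n]\times\nn^m$ with $u+A_k\leq\beta$.
Its \emph{ends} are the tail $u$ and the head $u+A_k$. For a function $p$
we put
$$\partial p[k,u]\,:=\,p(u+A_k)-p(u).$$

\begin{definition}
Let $\ell\geq1$. An $\ell$-flow is a vector $\y=(y[k,u])\geq0$, indexed
by the arcs, such that every polynomial $p$ of degree at most $\ell$
satisfies
\begin{equation}\label{flow}
\sum_{(k,u)}y[k,u]\,\partial p[k,u]\,=\,p(b)-p(0).
\end{equation}
An arc is used if $y[k,u]>0$. The polytope $R_\ell\subset\rr^n$ consists
of the vectors $x$ with $x_k=\sum_uy[k,u]$ for some $\ell$-flow $\y$.
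\end{definition}

This is the $\ell$th relaxation of \cite[\S4.1]{LZ}. Each $R_\ell$
contains $H$, and $R_1=\{x\geq0:Ax=b\}$. For a cost vector $c$, let
$J_\ell$ and $J_\bullet$ be the minima of $c'x$ over $R_\ell$ and over
$H$, with the value $+\infty$ for an empty set. If $R_\ell\neq\emptyset$,
LP duality gives
\begin{equation}\label{dual}
J_\ell=\max\{p(b)-p(0):\ \deg p\leq\ell,\
\partial p[k,u]\leq c_k\mbox{ for all arcs}\}.
\end{equation}
A \emph{certificate} is a polynomial $p$ with $p(0)=0$, $p(b)<0$ and
$\partial p\geq0$ on all arcs. By the Farkas lemma, $R_\ell=\emptyset$ if
and only if there is a certificate of degree at most $\ell$.

\begin{example}\label{parity}
A certificate for $2x=b$, with $b\geq3$ odd, is nonnegative at the even
points of $[0,b]$ and at most $p(b)$ at the odd points. Hence $p-p(b)/2$
has $b$ zeros, and $\deg p\geq b$.
\end{example}

The next lemma is an analogue of the symmetry condition of Gomory and
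Johnson \cite{GJ}.

\begin{lemma}\label{symmetry}
In (\ref{dual}), and in a certificate, one may require $p(u)+p(b-u)$ to
be constant, without increasing the degree. Moreover $R_{2r}=R_{2r-1}$
for all $r\geq1$.
\end{lemma}

\begin{proof}
Let $\widetilde p(u):=(p(u)-p(b-u))/2$. Then
$\widetilde p(b)-\widetilde p(0)=p(b)-p(0)$, and
$\partial\widetilde p[k,u]$ is the average of $\partial p$ over the two
arcs $(k,u)$ and $(k,b-A_k-u)$. So $p$ may be replaced with
$\widetilde p-\widetilde p(0)$. Since $\widetilde p$ is an odd function
of $u-b/2$, its degree is at most $2r-1$ when $\deg p\leq2r$. Therefore
$R_{2r}$ and $R_{2r-1}$ are both empty or give the same minimum for every
$c$.
\end{proof}

\begin{definition}
A formulation of a polytope $P$ is a system $Ax=b$ as above together with
an affine map $\pi$ such that $\pi(H)=P$. It is exact at level $\ell$ if
$\pi(R_\ell)=P$.
\end{definition}

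Bounded integer programs with inequalities or negative coefficients are
brought to this form by slack variables and the reduction in
\cite[\S3.1]{LZ}.

The \emph{rectangle covering number} $\rc(P)$, which goes back to
Yannakakis \cite{yannakakis}, is the least size of a family $\mathcal W$
of sets of vertices of $P$ with the following property: for every face
$F$, the set of vertices outside $F$ is a union of members of
$\mathcal W$. For
$$\COR(d)\,:=\,\mathrm{conv}\{\xi\xi':\xi\in\{0,1\}^d\},$$
Kaibel and Weltge \cite[Lemma~1 and the proof of Theorem~1]{KW} show that
\begin{equation}\label{kw}
\rc(\COR(d))\,\geq\,1.5^d.
\end{equation}

\section{Exact formulations and certificates}

\subsection{A lower bound for all formulations}

\begin{theorem}\label{lower}
If a polytope $P$ has a formulation with $n$ columns that is exact at
level $\ell$, then, with $r:=\lceil\ell/2\rceil$,
$$\rc(P)\,\leq\,\binom{n+r}{r}\,\leq\,(n+1)^r.$$
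\end{theorem}

\begin{proof}
For each vertex $v$ of $P$ fix a solution $x^v\in\nn^n$ with
$\pi(x^v)=v$. We show that the sets
$$W_z\,:=\,\{v:z\leq x^v\},\qquad z\in\nn^n,\quad|z|\leq r,$$
form a suitable family. The set $W_0$ takes care of the empty face.

Let $F$ be a nonempty face. Take an affine function that is nonnegative
on $P$ and vanishes there exactly on $F$, and write its composition with
$\pi$ as $c'x-J$. Exactness gives $J_\ell=J$. By (\ref{dual}) and
Lemma~\ref{symmetry} there is a polynomial $p$ of degree at most $\ell$
with
$$p(0)=0,\qquad p(u)+p(b-u)=J,\qquad\partial p[k,u]\leq c_k.$$
Put $\phi(z):=c'z-p(Az)$, and let $x\in\nn^n$ be any solution of $Ax=b$.
On the integer vectors $0\leq z\leq x$ the function $\phi$ is
nondecreasing, and
\begin{equation}\label{complement}
\phi(0)=0,\qquad\phi(z)+\phi(x-z)=\phi(x)=c'x-J.
\end{equation}
We claim that
\begin{equation}\label{local}
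\phi(x)>0\ \Longleftrightarrow\
\phi(z)>0\mbox{ for some }z\in\nn^n,\ z\leq x,\ |z|\leq r.
\end{equation}
The implication from right to left follows from monotonicity.

For the converse, suppose that $\phi$ vanishes at all these $z$. Let
$N:=|x|$ and write $x=\varepsilon_{k_1}+\cdots+\varepsilon_{k_N}$. For
$T\subset[N]$, the number $\phi(\sum_{i\in T}\varepsilon_{k_i})$ is a
multilinear polynomial of degree at most $\ell$ in the incidence vector
of $T$. Let $f(t)$ be its average over the sets of size $t$. A product of
$j$ distinct coordinates has average $\binom tj/\binom Nj$. Hence $f$ is
given on $\{0,\ldots,N\}$ by a polynomial of degree at most $2r$, and
$f(t+1)-f(t)$ has degree at most $2r-1$.

By assumption this difference vanishes at the points $t<r$ of
$\{0,\ldots,N-1\}$. Since $f(t)+f(N-t)$ is constant by
(\ref{complement}), it also vanishes at the points $t\geq N-r$ of that
set. These points either exhaust the set or give $2r$ distinct zeros. In
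both cases $\phi(x)=f(N)=f(0)=0$, which proves (\ref{local}).

Applying (\ref{local}) to each $x^v$, we see that the set of vertices
outside $F$ is the union of the $W_z$ with $\phi(z)>0$.
\end{proof}

\subsection{The grid system}
Let $G$ be a $q$-partite graph with parts $V_1,\ldots,V_q$, where
$q\geq2$. A \emph{cell} is a pair $e=(i,j)\in[q]^2$. The \emph{cross}
$X_i$ is the set of cells with at least one coordinate equal to $i$. Any
two crosses meet.

\begin{definition}
The grid system of $G$ has one variable for each cell $e=(i,j)$ and each
choice of labels $\lambda_i\in V_i$, $\lambda_j\in V_j$. The labels must
be adjacent if $i\neq j$, and there is a single label if $i=j$. Let
$x(e)$ be the sum of the variables of the cell $e$, and $x(e,v)$ the sum
of those that have $v$ as a label. The equations are
\begin{align}
\label{grid1}x(e)&=1&&(e\in[q]^2),\\
\label{grid2}x(e,v)+x(f)-x(f,v)&=1&&
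(i\in[q],\ v\in V_i,\ e\neq f\mbox{ in }X_i).
\end{align}
\end{definition}

The matrix has entries $0$ and $1$, and $b=\one$, so this is a set
partitioning system. Its integer solutions correspond bijectively to the
$q$-cliques of $G$.

The ends of the arcs are 0/1 vectors $u$, with coordinates $u_e$ for
(\ref{grid1}) and $u_{e,f,v}$ for (\ref{grid2}). We call $u_e$ the
\emph{value} of the cell $e$, and we say that $i$ is \emph{split} at $u$
if both values occur in $X_i$. The cell and the labels of an arc are
those of its column. Along an arc the value of its cell goes from $0$ to
$1$, and the other values do not change. The linear forms
$$D_{e,f,v}(u)\,:=\,u_{e,f,v}-u_f$$
vanish at $0$ and at $b$.

\begin{lemma}\label{labels}
Let $\y$ be a $3$-flow of the grid system. Consider a used arc, and let
$I$ be the set of indices that are split at one or both of its ends. Then
there is a clique $(\sigma_i)_{i\in I}$, with $\sigma_i\in V_i$, such that:
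\begin{description}
\item[(a)] Each coordinate $i$ of the cell of the arc belongs to $I$, and
$\sigma_i$ is the label $\lambda_i$ of the arc.
\item[(b)] At both ends $u$, for all $i\in[q]$, $v\in V_i$ and $e\neq f$
in $X_i$,
\begin{equation}\label{read}
D_{e,f,v}(u)\,=\,(u_e-u_f)\,\ind{\sigma_i=v},
\end{equation}
where $\ind{\sigma_i=v}:=0$ if $i\notin I$.
\end{description}
\end{lemma}

\begin{proof}
\textbf{Step 1: one end.} Let $L$ be a linear form that vanishes on the
columns of $A$. Then $L(b)=0$ by (\ref{flow}). For $p:=|u|L(u)^2$ we have
$\partial p[k,u]=|A_k|L(u)^2\geq0$ and $p(b)=p(0)=0$. So (\ref{flow})
shows that $L$ vanishes at the ends of all used arcs. Every such end is
therefore of the form $u=Az$ with $z\in\rr^n$, and then
$$u_e=z(e),\qquad D_{e,f,v}(u)=z(e,v)-z(f,v).$$
Fix $i$ and put $\zeta_e:=(z(e,v))_{v\in V_i}$ for $e\in X_i$. For
$e\neq f$, the entries of $\zeta_e-\zeta_f$ lie in $\{-u_f,1-u_f\}$ and
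add up to $u_e-u_f$. Hence $\zeta_e=\zeta_f$ when $u_e=u_f$, and
$\zeta_e-\zeta_f$ is a unit vector when $u_e=1$ and $u_f=0$. By the first
fact, this unit vector does not depend on $e$ and $f$. Thus, if $i$ is
split at $u$, then (\ref{read}) holds at $u$ for a unique vertex
$\sigma_i(u)\in V_i$. If $i$ is not split, both sides of (\ref{read})
vanish.

\vspace{1em}\textbf{Step 2: both ends.} Let $g$ be the cell of a used
arc. If $g\notin X_i$, the arc changes neither the values in $X_i$ nor
the forms $D_{e,f,v}$ with $v\in V_i$. So $i$ is split at neither end, or
at both ends with the same vertex $\sigma_i(u)$.

Suppose that $g\in X_i$, and let $f\in X_i\setminus\{g\}$. At one end
$u_g=u_f$, so the forms $D_{g,f,v}$, $v\in V_i$, vanish there. At the
other end $u_g\neq u_f$, so $i$ is split. Along the arc $D_{g,f,v}$
increases by $\ind{\lambda_i=v}$, and hence $\sigma_i(u)=\lambda_i$ at
that other end. Every end at which $i$ is split arises in this way from
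some $f$. This defines $\sigma$ on $I$ and proves (a) and (b).

\vspace{1em}\textbf{Step 3: adjacency.} Let $i\neq j$, and let $v\in V_i$
and $w\in V_j$ be nonadjacent. Put $e:=(i,j)$, take
$f\in X_i\setminus\{e\}$ and $h\in X_j\setminus\{e\}$, and let
$Q:=D_{e,f,v}D_{e,h,w}$. By (\ref{read}), at both ends of a used arc,
$$Q(u)\,=\,\ind{\sigma_i=v}\,\ind{\sigma_j=w}\,
\ind{u_f\neq u_e}\,\ind{u_h\neq u_e}.$$
If the cell of the arc is $e$, then $Q=0$ at both ends by (a). Otherwise
$u_e$ is constant along the arc. In that case $Q$ cannot decrease if
$u_e=0$, and it cannot increase if $u_e=1$. Therefore
$$\partial\big((1-2u_e)Q\big)\,=\,|\partial Q|\quad
\mbox{on every used arc.}$$
Since $Q(0)=Q(b)=0$, equation (\ref{flow}) gives $\partial Q=0$ on the
used arcs. On these arcs we then have
$\partial(|u|Q)[k,u]=|A_k|Q(u)\geq0$. A second application of
(\ref{flow}) shows that $Q$ vanishes at their ends.

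Now take a used arc and distinct $i,j\in I$. If both are coordinates of
its cell, then $\sigma_i$ and $\sigma_j$ are adjacent by (a). Otherwise
one of them is split at both ends, so both are split at a common end $u$.
There we can choose $f$ and $h$ with $u_f\neq u_e$ and $u_h\neq u_e$. If
$v=\sigma_i$ and $w=\sigma_j$ were nonadjacent, we would get $Q(u)=1$, a
contradiction.
\end{proof}

\begin{theorem}\label{grid}
For the grid system of a $q$-partite graph $G$, with $q\geq2$:
\begin{description}
\item[(a)] $R_{2q+1}=H$.
\item[(b)] If $R_3\neq\emptyset$, then $G$ has a clique with more than
$q/\sqrt5$ vertices.
\end{description}
\end{theorem}

\begin{proof}
\textbf{(a)} By Lemma~\ref{symmetry} it is enough to consider a
$(2q+2)$-flow $\y$ and its point $x\in R_{2q+2}$. A function on
$\{0,1\}^m$ that can be evaluated by reading $t$ coordinates, chosen
adaptively, is a polynomial of degree at most $t$. (Sum over the leaves
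of the decision tree; see e.g. \cite{NS}.) So (\ref{flow}) holds for
every such function with $t\leq2q+2$.

Given $u\in\{0,1\}^m$, start a walk at the cell $(1,1)$. From $(i,j)$
move to $(i+1,j)$ if its value is $1$, and to $(i,j+1)$ if its value is
$0$. The walk leaves $[q]^2$ after reading at most $2q-1$ values. Put
$\Phi(u):=1$ if it leaves with first coordinate $q+1$, and $\Phi(u):=0$
otherwise. Then $\Phi(0)=0$ and $\Phi(b)=1$.

The function $\Phi$ is nondecreasing. Indeed, if $u\leq\widetilde u$,
then by induction the walk for $\widetilde u$ has, after each step, a
first coordinate at least as large as that of the walk for $u$. Moreover,
if $\Phi(u)=1$ the walk has read a $1$ in every row of the grid, and if
$\Phi(u)=0$ it has read a $0$ in every column. So for each $i$ it has
read a cell of $X_i$ with value $\Phi(u)$. Let $f_i(u)$ be the first such
cell.

Call a used arc \emph{pivotal} if $\partial\Phi=1$ on it. By (\ref{flow})
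the pivotal arcs have total weight $1$. For a pivotal arc, every cross
contains a $0$ at the tail and a $1$ at the head. Hence $I=[q]$, and
$\sigma$ is a $q$-clique. We show that $x$ is the average of the
corresponding integer solutions.

Fix a column $k$, with cell $e=(i,j)$ and labels $v\in V_i$, $w\in V_j$.
Define $\Psi(u):=0$ if $u_e=\Phi(u)$, and otherwise
$$\Psi(u)\,:=\,(u_e-\Phi(u))\,D_{e,f_i(u),v}(u)\,D_{e,f_j(u),w}(u).$$
After the walk, three more coordinates determine $\Psi(u)$. Thus
(\ref{flow}) applies to $\Psi$, and $\Psi(0)=\Psi(b)=0$.

On a used arc put $\chi:=\ind{\sigma_i=v}\ind{\sigma_j=w}$. By
(\ref{read}) we have $\Psi=\chi\cdot(u_e-\Phi)$ at both ends, so that
$\partial\Psi=\chi\,\partial u_e-\chi\,\partial\Phi$. By
Lemma~\ref{labels}(a), the term $\chi\,\partial u_e$ is $1$ on the used
arcs of the column $k$ and $0$ on the other used arcs. Therefore
(\ref{flow}) says that $x_k$ is the total weight of the pivotal arcs
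whose clique contains $v$ and $w$. This holds for every $k$, and so
$x\in H$.

\vspace{1em}\textbf{(b)} Let $\y$ be a $3$-flow, $N:=q^2$ and
$\theta(u):=\sum_eu_e-N/2$. On an arc with tail $u$ we have
$\partial\theta=1$ and
$\partial(\theta^3)=3(\theta(u)+\frac12)^2+\frac14$. By (\ref{flow}) the
total weight of $\y$ is $N$, and the weighted sum of $\partial(\theta^3)$
is $N^3/4$. So some used arc satisfies
$|\theta(u)+\frac12|<N/\sqrt{12}$. As
$\frac12-\frac1{\sqrt{12}}>\frac15$, more than $N/5$ cells have value $1$
at its head, and more than $N/5$ cells have value $0$ at its tail.

For this arc, the cells outside $I\times I$ form the union of the crosses
$X_i$ with $i\notin I$. These crosses meet pairwise, each carries a
single value, and none contains the cell of the arc. Hence all cells
outside $I\times I$ have one common value, which is the same at both
ends. It follows that $I\times I$ contains more than $N/5$ cells, and
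Lemma~\ref{labels} provides the clique.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
Let $d\geq2$.
\begin{description}
\item[(a)] For $2\leq q\leq d$, the least number $n^*$ of columns in a
formulation of $\COR(d)$ that is exact at level $2q+1$ satisfies
$$1.5^{\,d/(q+1)}-1\,\leq\,n^*\,\leq\,q^2\,4^{\lceil d/q\rceil}.$$
\item[(b)] For $d^3\leq n\leq2^d$, the least level at which some
formulation of $\COR(d)$ with at most $n$ columns is exact is
$\Theta(d/\log n)$, with absolute constants. This order is attained by a
set partitioning system with $n^{O(1)}$ rows.
\end{description}
\end{theorem}

\begin{proof}
Both lower bounds follow from Theorem~\ref{lower} and (\ref{kw}).

Partition $[d]$ into $q$ nonempty blocks of size at most
$\lceil d/q\rceil$. Let $V_i$ be the set of 0/1 assignments to the $i$th
block, and let $G$ be the complete $q$-partite graph on these parts. Its
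$q$-cliques are the vectors $\xi\in\{0,1\}^d$. Each entry of $\xi\xi'$
depends only on the labels chosen in one cell, so it is a linear function
of the corresponding solution. Thus the grid system is a formulation of
$\COR(d)$ with at most $q^24^{\lceil d/q\rceil}$ columns, and
Theorem~\ref{grid}(a) gives (a).

For (b), the hypothesis forces $d\geq10$. Put
$s:=\lfloor\frac12\log_2(n/d^2)\rfloor$, so that $1\leq s\leq d/2$ and
$s\geq\frac14\log_2(n/d^2)\geq\frac1{12}\log_2n$. With
$q:=\lceil d/s\rceil$ there are at most $d^24^s\leq n$ columns and
$O(d^32^s)$ rows, and $2q+1=O(d/\log n)$.
\end{proof}

\begin{rem}
The number $\rc$ does not increase on passing to a face or to an affine
image. The polytope $\COR(d)$ is an affine image of a face of the
traveling salesman polytope on $O(d^2)$ cities \cite{fiorini}, and of a
face of a certain knapsack polytope with $O(d^2)$ items \cite{PV}. For
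these polytopes, with $N$ cities or items, every formulation with
$N^{O(1)}$ columns therefore needs level $\Omega(\sqrt N/\log N)$.
\end{rem}

\subsection{A cubic certificate}
We use the PCP theorem \cite{ALMSS,AS} in the form given by the reduction
of Feige et al. \cite{FGLSS}. For every problem in NP, one can compute in
polynomial time from an instance a $q$-partite graph with its partition,
$q\geq2$, having the following properties. If the answer is yes, the
graph has a $q$-clique. If the answer is no, it has no clique with more
than $q/4$ vertices.

\begin{theorem}\label{cubic}
From $A\in\nn^{m\times n}$ and $b\in\nn^m$, written in binary, one can
compute in polynomial time a 0/1 matrix $\widehat A$ such that exactly
one of the following statements holds:
\begin{description}
\item[(a)] Both $Ax=b$ and $\widehat A\widehat x=\one$ have nonnegative
integer solutions.
\item[(b)] Neither system has such a solution, and
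$\widehat A\widehat x=\one$ has a certificate of degree at most three.
\end{description}
Unless $\mathrm{P}=\mathrm{NP}$, three cannot be replaced with two.
\end{theorem}

\begin{proof}
Solvability of $Ax=b$ in $\nn^n$ is in NP. Take the grid system of the
graph just described. If $Ax=b$ is solvable, there is a $q$-clique and
(a) holds. Otherwise Theorem~\ref{grid}(b) gives $R_3=\emptyset$, and (b)
holds. Finally, since $R_2=R_1$, the existence of a certificate of degree
at most two is decided in polynomial time by linear programming.
\end{proof}

\begin{rem}
The transformation in Theorem~\ref{cubic} is only required to preserve
solvability, so there is no conflict with Theorem~\ref{main}. We do not
claim that the inequalities $\partial p\geq0$ can be checked in
polynomial time.
\end{rem}

\section{The complexity of a fixed level}

The following lemma holds for any $\beta\geq b$.

\begin{lemma}\label{test}
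Let the columns of $A$ be the elements of a nonempty set $V$ with
$b-V=V$, and one more vector $a$. Let $p$ be a polynomial of degree at
most $\ell$ with $p(b-u)=-p(u)$, and take the costs
\begin{equation}\label{costs}
c_v:=p(v)-p(0)\quad(v\in V),\qquad c_a:=0.
\end{equation}
Suppose that some arc from $u^*$ to $u^*+a$ satisfies $p(u^*+a)>p(u^*)$,
and that every polynomial of degree at most $\ell$ that vanishes on $V$
also vanishes at both ends of this arc. Then $J_\ell<p(b)-p(0)$.
\end{lemma}

\begin{proof}
By linear algebra there are real numbers $\omega_v$ such that
$$f(u^*+a)-f(u^*)\,=\,\sum_{v\in V}\omega_vf(v)
\quad\mbox{whenever }\deg f\leq\ell.$$
Taking $f=1$ gives $\sum_v\omega_v=0$. Let $\nu$ be the number of
elements of $V$, and let $\eta>0$ be small. Put weight $1/\nu$ on each
arc from $0$ to $v\in V$, weight $1/\nu+\eta\omega_v$ on each arc from
$v\in V$ to $b$, and weight $\eta$ on the arc from $u^*$ to $u^*+a$. The
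terms in $\eta$ cancel in (\ref{flow}), so this is an $\ell$-flow.

On the arcs of the first two kinds the cost equals $\partial p$, because
$c_{b-v}=p(b)-p(v)$. By (\ref{flow}) the total cost is therefore
$p(b)-p(0)-\eta\,(p(u^*+a)-p(u^*))$.
\end{proof}

\subsection{A classification}
We rely on two known results. Ari and Hildebrand \cite{AH} show that, in
every fixed dimension, a rational quadratic polynomial can be minimized
over the integer points of a rational polytope in polynomial time.
Manders and Adleman \cite{MA} show that the following problem is
NP-complete: given integers $0\leq\alpha<\mu$ and $\gamma\geq0$, decide
whether some integer $\xi$ satisfies
\begin{equation}\label{congruence}
\xi^2\equiv\alpha\pmod\mu,\qquad0\leq\xi\leq\gamma.
\end{equation}

\begin{theorem}\label{dichotomy}
Fix $\ell$, and consider the computation of $J_\ell$ from $A$, $b$ and a
rational vector $c$, all written in binary, with $\beta=b$.
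\begin{description}
\item[(a)] If $m$ is part of the input, the problem is polynomial for
$\ell\leq2$ and NP-hard for $\ell\geq3$.
\item[(b)] If $m$ is fixed, it is polynomial when $m=1$ or $\ell\leq4$.
\item[(c)] For fixed $m\geq2$ and $\ell\geq5$ it is NP-hard, even with
$n=4\ell^2+2\ell+1$.
\end{description}
\end{theorem}

\begin{proof}
\textbf{(a)} We have $R_2=R_1$. For $\ell\geq3$, the system built in
Theorem~\ref{cubic} has $R_\ell\neq\emptyset$ if and only if the original
system is solvable.

\vspace{1em}\textbf{(b)} The program (\ref{dual}) has a fixed number of
variables, and each constraint has polynomial encoding length. It is
feasible (take $p=-M|u|$ with $M$ large), and it is unbounded exactly
when $R_\ell=\emptyset$. By the equivalence of separation and
optimization \cite{GLS}, it suffices to maximize each polynomial
$\partial p[k,\cdot\,]$, of degree at most $\ell-1$, over the integer
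points of a box. For $m=1$ this is done by locating the real zeros of the
derivative between consecutive integers. For $\ell\leq4$ we may assume
$\ell\leq3$ by Lemma~\ref{symmetry}, and then \cite{AH} applies.

\vspace{1em}\textbf{(c)} Zero rows can be appended, so let $m=2$. Take an
instance of (\ref{congruence}). We may assume $\gamma\geq\ell$, since the
other instances are solved by enumeration. Put
\begin{gather*}
Y:=5\mu\gamma^4,\qquad b:=(2\gamma+1,\,2Y),\qquad a:=(1,0),\\
t(j):=\frac{j(2Y-j)}{2Y},\qquad
Q(u):=\mu\,t(u_2)+\alpha-(u_1-\gamma)^2,
\end{gather*}
and $F:=Q^2-\frac14$. Then $F$ has degree four and $F(b-a-u)=F(u)$.

We first show that (\ref{congruence}) is solvable if and only if $F(u)<0$
for some integer point $0\leq u\leq b-a$. Note that
\begin{equation}\label{error}
0\leq\mu\,(j-t(j))=\frac{\mu j^2}{2Y}\leq\frac25
\quad\mbox{for }0\leq j\leq2\gamma^2.
\end{equation}
If $\xi$ is a solution, then $\xi^2-\alpha=\mu j$ with
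$0\leq j\leq\gamma^2$, and so $|Q(\gamma+\xi,j)|\leq\frac25$. Conversely,
let $|Q(u)|<\frac12$. Since $t(2Y-j)=t(j)$, we may assume $j:=u_2\leq Y$.
Then $j/2\leq t(j)<\gamma^2+\frac12$, and so $j\leq2\gamma^2$. By
(\ref{error}) the integer $\mu j+\alpha-(u_1-\gamma)^2$ has absolute
value less than $1$. Hence $\xi=|u_1-\gamma|$ is a solution.

Summation in $u_1$ gives a polynomial $p_0$ of degree at most five with
$$p_0(u+a)-p_0(u)\,=\,-F(u).$$
By the symmetry of $F$ we may replace $p_0$ with $(p_0(u)-p_0(b-u))/2$,
and so assume that $p_0(b-u)=-p_0(u)$. From the coefficients of $p_0$
compute an integer $K\geq2\max_{0\leq u\leq b}|p_0(u)|$ of polynomial
length. Let
$$p:=p_0+K(u_2-Y)^3,\qquad
V:=\{v\in\zz^2:\|v-b/2\|_\infty\leq\ell\}.$$
The columns are $a$ and the $2\ell(2\ell+1)$ elements of $V$, with the
costs (\ref{costs}). The set $V$ contains an $(\ell+1)\times(\ell+1)$
grid, so no nonzero polynomial of degree at most $\ell$ vanishes on it.
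If (\ref{congruence}) is solvable, Lemma~\ref{test} therefore gives
$J_\ell<p(b)-p(0)$.

Suppose that (\ref{congruence}) is unsolvable. We show that $p$ is
feasible in (\ref{dual}), so that $J_\ell\geq p(b)-p(0)$. On the arcs of
the column $a$ we have $\partial p=-F\leq0$. For $v\in V$ and an integer
point $0\leq u\leq b-v$, the excess $p(u+v)-p(u)-c_v$ equals
\begin{equation}\label{excess}
p_0(u+v)-p_0(u)-p_0(v)+p_0(0)-3Kv_2u_2(2Y-v_2-u_2).
\end{equation}
If $0<u_2<2Y-v_2$, this is at most $2K-3K\leq0$. The excess is invariant
under $u\mapsto b-v-u$, so only the case $u_2=0$ remains. There
(\ref{excess}) vanishes at $u_1=0$, and it changes by
$F(u_1,0)-F(u_1+v_1,v_2)$ when $u_1$ increases by one. This change is not
positive. Indeed $t(v_2)\geq Y/3$, and so for all $0\leq i,j\leq2\gamma$,
$$|Q(i,0)|\,\leq\,\mu\gamma^2\,\leq\,Y/3-\gamma^2\,\leq\,Q(j,v_2).$$
Thus (\ref{congruence}) is solvable if and only if $J_\ell<p(b)-p(0)$.
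\end{proof}

\subsection{Large boxes}
In \cite{LZ} any box $\beta\geq b$ is allowed, so that one network serves
many right-hand sides. The value $J_\bullet$ does not depend on $\beta$,
but $J_\ell$ does.

\begin{theorem}\label{undecidable}
No algorithm decides, given $A$, $b$ and a rational vector $c$, whether
$J_5=J_\bullet$ for every $\beta\geq b$.
\end{theorem}

\begin{proof}
By the negative solution of Hilbert's tenth problem \cite{matiyasevich},
it is undecidable whether a system made of the equation $z_1=1$ and of
equations $z_i+z_j=z_k$, $z_iz_j=z_k$ has an integer solution. Write each
$z_i$ as a difference of two new variables, and add up the squares of the
residuals of the equations. This gives $S\in\zz[w_1,\ldots,w_d]$ of
degree at most four, with $S\geq0$ and $S(0)=1$. If the system is
solvable then $S$ has a zero in $\nn^d$, and otherwise $S\geq1$ on
$\zz^d$. Let $S^*(w,t):=t^4S(w/t)$, a form of degree four.

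We use coordinates $u=(u_1,u_2,u_3,w)\in\rr^{3+d}$ and put
\begin{gather*}
b:=(2,1,1,5\cdot\one),\qquad a:=\varepsilon_2,\\
V:=\{1\}\times\{0,1\}^2\times\{0,\ldots,5\}^d,\\
F(u):=S^*(w-5u_3\one,\,1-2u_3)-1,\\
\rho(u):=(2u_3-u_1)^2+\|2w-5u_1\one\|_2^2,\\
p:=K(1-u_1)\rho^2+(\tfrac12-u_2)F.
\end{gather*}
Both $F$ and $\rho$ are invariant under $u\mapsto b-u$. Hence
$p(b-u)=-p(u)$, and also $\deg p\leq5$ and $p(0)=p(b)=0$. Note that
$F=S(w)-1$ when $u_3=0$, and $F=S(5\cdot\one-w)-1$ when $u_3=1$. Take the
columns $V\cup\{a\}$ with the costs (\ref{costs}). These costs do not
depend on the constant $K$.

Suppose that $S(w^*)=0$ with $w^*\in\nn^d$, and put $u^*:=(1,0,0,w^*)$.
Then $p(u^*+a)-p(u^*)=1$. A polynomial of degree at most five that
vanishes on $V$ vanishes on $\{1\}\times\{0,1\}^2\times\rr^d$. So
Lemma~\ref{test} gives $J_5<0$ for large $\beta$.

Suppose now that $S\geq1$ on $\zz^d$, and let $\y$ be a $5$-flow for any
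$\beta$. The cubic $B(u):=\binom{u_1}3+\binom{u_2}2+\binom{u_3}2$ is
nonnegative and nondecreasing on $\nn^{3+d}$, and it vanishes at $0$ and
$b$. Since $\partial(|u|B)[k,u]\geq|A_k|B(u+A_k)$, equation (\ref{flow})
shows that the ends of all used arcs lie in
$$\Sigma\,:=\,\{0,1,2\}\times\{0,1\}^2\times\zz^d.$$
On $\Sigma$ we have $F\geq0$. We claim that, for large $K$, we have
$p(u+A_k)-p(u)\leq c_k$ whenever $u$ and $u+A_k$ lie in $\Sigma$.

For the column $a$ the left side is $-F(u)\leq0$. For a column $v\in V$,
the symmetry $u\mapsto b-v-u$ lets us assume $u_1=0$. Then
$$p(u+v)-p(u)\,\leq\,C(1+\|w\|_2^4)-16K(u_3^2+\|w\|_2^2)^2$$
with $C$ independent of $u$, $v$ and $K$. So a large $K$ settles all
cases with $(u_3,w)\neq0$. Two cases remain. If $u=0$ there is equality.
If $u=a$, then $v_2=0$ and $p(a+v)-p(a)=-F(v)/2\leq F(v)/2=c_v$. This
proves the claim.

By (\ref{flow}) the cost of $\y$ is at least $p(b)-p(0)=0$. Any two
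columns $v$ and $b-v$ form a solution of cost $0$. Hence
$J_5=J_\bullet=0$ for every $\beta$.

Thus the Diophantine system is unsolvable if and only if $J_\bullet=0$
and $J_5=J_\bullet$ for every $\beta$. Since $J_\bullet$ is computable,
the theorem follows.
\end{proof}

\end{document}
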